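# When does a nested dependent Dirichlet process learn local linear models? A threshold at two mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested dependent Dirichlet process mixture (nDDPM) was introduced for mediation and spillover analysis in cluster-randomized trials. Its atoms are linear regressions and its weights do not involve the mediators, yet it is meant to follow a nonlinear outcome surface through local linear pieces. We ask whether it does. Call the model *local* if, with many clusters and little outcome noise, the posterior gives nearly every individual the slope of the true surface at that individual's mediator values. With one mediator, the model is local for every smooth surface that is nondegenerate almost everywhere. With two, it is local for generic quadratic surfaces of saddle type, and this property is lost without the nesting. With curvature in three or more mediators, it is not local. When the model is local, its g-computation converges to a trapezoidal rule. In balanced trials with quadratic surfaces, the limits are Shapley values rather than the intended exit effects, and they can have the opposite sign. With three mediators, even the natural indirect effect can be reversed.

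## 1 Introduction

In a cluster-randomized trial (CRT), treatment may act through an individual's own mediators and through those of other cluster members. Building on Xia and Chan (2022) and Cheng and Li (2024), Ohnishi and Li (2024) split the natural indirect effect into mediator-specific individual, spillover and interaction effects. They estimated these with the nDDPM, which combines the nested Dirichlet process (Rodríguez et al., 2008) with the linear dependent Dirichlet process (MacEachern, 1999; De Iorio et al., 2004). They expected this mixture to handle nonlinearity by giving different regions of the input space their own linear models.

Existing theory does not decide whether this happens. The support theorems of Barrientos et al. (2012) and Ohnishi and Li (2024) use atom processes with nonsingular finite-dimensional laws, which linear atoms do not have. Consistency results for nonlinear surfaces rely on a joint model for the predictors, on predictor-dependent weights, or on nonlinear atoms (Hannah et al., 2011; Pati et al., 2013; Norets and Pelenis, 2014). A later prior for CRTs also models the predictors jointly (Ohnishi et al., 2025). The closest work is that of Wade et al. (2014, 2023), who study how the random partition drives prediction in finite samples. It is well known in this literature that constant weights and linear atoms give a linear predictive mean.

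That fact does not settle our question, because the g-computation of Ohnishi and Li (2024) does not use the predictive mean. It keeps each individual's fitted atom and moves the mediators. Its output is therefore governed by which atom each individual receives. General misspecification theory (Kleijn and van der Vaart, 2006) describes the limiting density as a Kullback–Leibler projection, but does not describe these atoms.

This work determines when the fitted atoms are tangent to the true surface. To our knowledge, this has not been done for the nDDPM or for the ordinary linear dependent Dirichlet process. A volume count suggests the answer. Take clusters of size $N$, with $K$ mediators and noise level $\sigma$. Planes that cross the surface fit all $N$ outcomes on a set of mediator values of volume about $\sigma^N$. Tangent planes fit them on a ball of volume about $\sigma^{KN/2}$. The two orders agree at $K=2$, where a logarithmic factor turns out to decide. We prove the corresponding statements for the posterior and then derive the limits of the reported causal effects.

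### 1.1 A motivating empirical finding

In the Red de Protección Social trial, Ohnishi and Li (2024) estimated the interaction effect of two mediators as $-0.004$, with credible interval $(-0.224,0.209)$. They took this to suggest an absence of interaction. However, with the outcome model they describe, the interaction contrast has conditional mean zero at every iteration, whatever the data (Section 2.3). We would therefore like to know where a true interaction goes. Theorem 4 shows that, in a local model for a balanced trial with a quadratic surface, half of it is subtracted from each mediator's effect.

## 2 Assumptions, Model, and Estimands

### 2.1 Notation and data structure

There are $I$ independent and identically distributed clusters, each of size $N$. Individual $j$ in cluster $i$ has baseline covariates $X_{ij}$, which may include cluster-level variables, and potential mediators $M_{ij}(a)\in\mathbb R^K$ for $a=0,1$. Bold letters collect the members of a cluster. For $\mathbf m\in\mathbb R^{KN}$, let
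$$z_j(\mathbf m)=(m_j,\bar m),\qquad \bar m=N^{-1}\textstyle\sum_l m_l ,$$
and put $Z_{ij}(a)=z_j(\mathbf M_i(a))$. This is an invertible linear transformation of the usual summary, namely one's own mediators and the average over one's peers. We write a point of $\mathbb R^{2K}$ as $z=(x,v)$. Variables without the argument $a$ are the observed ones.

**Assumption 1 (Design).** The treatment $A_i\sim\mathrm{Bernoulli}(p)$, $0<p<1$, is independent of $\{\mathbf X_i,\mathbf M_i(0),\mathbf M_i(1)\}$. The covariates are bounded. Given $\mathbf X_i$, each $\mathbf M_i(a)$ has a uniformly bounded density supported in $\mathcal M=[-R,R]^{KN}$.

**Assumption 2 (Outcome surface).** For some $f_0,f_1\in C^2(\mathbb R^{2K})$ and $0<\sigma\le1$,
$$Y_{ij}(a,\mathbf m)=f_a(z_j(\mathbf m))+\gamma_0^\top X_{ij}+\sigma\epsilon_{ij}.$$
Here $\boldsymbol\epsilon_i\sim \mathrm N(0,\Sigma)$ is independent of the variables in Assumption 1, and $0\prec\Sigma\preceq \mathrm{Id}$.

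Both mediators and errors may be correlated within a cluster. There is no unmeasured confounding, so any bias below is due to the model. Let $\mathcal Z=[-R,R]^{2K}$.

### 2.2 The outcome model

The nDDPM gives each individual an atom $\theta_{ij}=(\gamma_{ij},b_{ij},s_{ij})$ and posits
$$Y_{ij}\mid\theta_{ij}\sim \mathrm N\big(\gamma_{ij}^\top(1,A_i,X_{ij})+b_{ij}^\top Z_{ij},\,s_{ij}^2\big),$$
$$\theta_{ij}\mid F_i\sim F_i,\qquad F_i\mid Q\sim Q,\qquad Q\sim \mathrm{DP}\big(\alpha_0,\mathrm{DP}(\beta_0,G_0)\big).$$
The concentration parameters may be fixed or random. Under $G_0$, the vector $(\gamma,b)$ is nondegenerate Gaussian and $s^2$ is an independent inverse gamma variable. We also allow $b$ to be truncated to a ball whose interior contains the gradients of $f_0,f_1$ on $[-R-2,R+2]^{2K}$. We then say that the prior has *bounded slopes*.

The mediator model has an independent prior and does not affect the posterior of these atoms. Our proofs also cover the fully dependent nDDPM, whose upper-level weights depend on baseline covariates through a Gaussian kernel.

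We say that a statement holds *in the posterior limit* if its posterior probability tends to one almost surely as $I\to\infty$.

**Definition 1.** Individual $(i,j)$ is *$\eta$-tangent* if $|b_{ij}-\nabla f_{A_i}(Z_{ij})|\le\eta$. Let $T_I(\eta)$ be the fraction of individuals who are $\eta$-tangent. The model is *local* if for all $\eta,\varepsilon>0$ there is $\sigma_0>0$ such that, for every $\sigma\le\sigma_0$, we have $T_I(\eta)\ge1-\varepsilon$ in the posterior limit.

Small $\sigma$ means that the curvature is large relative to the noise.

### 2.3 Causal mediation estimands

Mediator $k$ has two pathways, $\mathcal P_k=\{\mathrm{own}_k,\mathrm{peer}_k\}$. Let $\mathcal P=\bigcup_k\mathcal P_k$. Let $\delta_{ij}^{(k)}$ be $M_{ij}(1)-M_{ij}(0)$ with all coordinates but the $k$th set to zero. Switching a pathway to its treated value displaces $Z_{ij}(0)$ by
$$\Delta_{ij}^{\mathrm{own}_k}=\big(\delta_{ij}^{(k)},\ \delta_{ij}^{(k)}/N\big),\qquad \Delta_{ij}^{\mathrm{peer}_k}=\big(0,\ \textstyle\sum_{l\ne j}\delta_{il}^{(k)}/N\big).$$
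For $\mathcal S\subseteq\mathcal P$, let $\Delta^{\mathcal S}_{ij}$ be the sum of the displacements in $\mathcal S$, and set
$$\vartheta_a(\mathcal S)=\mathbb E\Big[\frac1N\sum_j f_a\big(Z_{ij}(0)+\Delta_{ij}^{\mathcal S}\big)\Big].$$
The natural indirect, exit indirect and exit spillover mediation effects are
$$\mathrm{NIE}=\vartheta_1(\mathcal P)-\vartheta_1(\emptyset),\qquad \mathrm{EIE}^{(k)}=\vartheta_1(\mathcal P)-\vartheta_1(\mathcal P\setminus\mathcal P_k),$$
$$\mathrm{ESME}^{(k)}=\vartheta_1(\mathcal P)-\vartheta_1(\mathcal P\setminus\{\mathrm{peer}_k\}).$$
The exit individual mediation effect is $\mathrm{EIME}^{(k)}=\mathrm{EIE}^{(k)}-\mathrm{ESME}^{(k)}$. The interaction effect is $\mathrm{INT}=\sum_k\mathrm{EIE}^{(k)}-\mathrm{NIE}$.

The g-computation uses one atom $\theta_{ij}$ for all counterfactuals of an individual. Apart from the mean-zero noise added when outcomes are simulated, each draw of an effect is therefore
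$$\hat\tau(\mathcal S)=\frac1{IN}\sum_{i,j}b_{ij}^\top\Delta_{ij}^{\mathcal S}.\tag{1}$$
The sets $\mathcal P$, $\mathcal P_k$, $\{\mathrm{peer}_k\}$ and $\{\mathrm{own}_k\}$ give the NIE, EIE, ESME and EIME, respectively. Since (1) is additive in $\mathcal S$, the draw of INT is identically zero, however the mediators are imputed.

To isolate the outcome model, we evaluate (1) at the true displacements. With bounded slopes, nothing changes if these are replaced by imputations whose average absolute error vanishes.

## 3 Local Linearity of the nDDPM

Assumptions 1 and 2 hold throughout. All proofs are in the Appendix.

### 3.1 One mediator

**Theorem 1.** *Let $K=1$ and $N\ge3$. Suppose that $\partial_x^2f_a\ne0$ and $\det D^2f_a\ne0$ almost everywhere on $\mathcal Z$, for $a=0,1$. Then the nDDPM is local.*

For a real-analytic surface, the condition fails only if one of the two functions vanishes identically. Thus a model whose predictive mean is linear recovers, individual by individual, both the own and the spillover derivative of a nonlinear surface.

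### 3.2 Two mediators

Let $f$ be a quadratic polynomial on $\mathbb R^4$. With $2\times2$ blocks, write
$$D^2f=\begin{pmatrix}W&B\\B^\top&P\end{pmatrix},\qquad \Gamma=\mathrm{Id}+W^{-1}B,\qquad S=\Gamma^{-\top}(P-B^\top W^{-1}B)\Gamma^{-1}.$$

**Definition 2.** The quadratic $f$ is *generic* if $W$, $\Gamma$ and $S$ are invertible and the eigenvalues $\mu_1,\mu_2$ of $-N^2S^{-1}W$ are distinct and lie outside $\{1,4,9,\dots,N^2\}$. It is of *saddle type* if $\mathbf m\mapsto\sum_jf(z_j(\mathbf m))$ is neither convex nor concave.

Genericity excludes only a proper algebraic set of Hessians. For example, $x^{(1)}x^{(2)}+|v|^2/4$ is generic and of saddle type, with eigenvalues $\pm2N^2$.

**Theorem 2.** *Let $K=2$ and $N\ge4$. If $f_0$ and $f_1$ are generic quadratics of saddle type, then the nDDPM is local.*

The gain from tangency is now only a factor $\log(1/\sigma)$ per cluster. It is obtained only when all $N$ planes touch the surface at one common mediator configuration. The upper level of the prior makes this coordination possible, and it cannot be dropped.

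**Proposition 1 (Nesting is necessary).** *In the setting of Theorem 2, suppose instead that all clusters share one $F\sim\mathrm{DP}(\beta_0,G_0)$. There is a constant $C$ such that, for all $\sigma\le1$ and $0<\eta<1$, we have $T_I(\eta)\le C/\log(1/\eta)$ in the posterior limit.*

### 3.3 Three or more mediators

**Theorem 3.** *Let $K\ge3$ and $N\ge8$. Suppose that $f_0,f_1\in C^\infty$ and that $D_x^2f_a$ has rank at least three throughout $\mathcal Z$. There is a constant $C$ such that, for all $\sigma\le1$ and $0<\eta<1$, the nDDPM satisfies*
$$T_I(\eta)\le \frac{C}{\log(1/\eta)}$$
*in the posterior limit. In particular, it is not local.*

The bound is uniform in $\sigma$. Even with unlimited and nearly noiseless data, only a small fraction of individuals receive an accurate slope.

## 4 Consequences for the Mediation Effects

Consider the cooperative game whose players are the treatment and the $2K$ pathways. A coalition with pathway set $\mathcal S$ has value $\vartheta_1(\mathcal S)$ if it contains the treatment, and $\vartheta_0(\mathcal S)$ otherwise. The ESME and EIME are marginal contributions under particular orderings of the players. The Shapley (1953) value averages over all orderings.

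**Theorem 4.** *Suppose that the model is local and the prior has bounded slopes. Define*
$$\tau^*(\mathcal S)=\mathbb E\Big[\frac1N\sum_j\big\{p\nabla f_1(Z_{ij}(1))+(1-p)\nabla f_0(Z_{ij}(0))\big\}^\top\Delta_{ij}^{\mathcal S}\Big].$$

*(i) For every $\varepsilon>0$ and all sufficiently small $\sigma$, we have $\max_{\mathcal S}|\hat\tau(\mathcal S)-\tau^*(\mathcal S)|\le\varepsilon$ in the posterior limit.*

*(ii) If $p=1/2$ and $f_0,f_1$ are quadratics with the same Hessian, then $\tau^*(\mathcal S)$ is the sum of the Shapley values of the pathways in $\mathcal S$.*

*(iii) If $f_0$ is quadratic and $f_1-f_0$ is constant, then*
$$\tau^*(\mathcal P)=\mathrm{NIE}+\Big(p-\frac12\Big)\,\mathbb E\Big[\frac1N\sum_j(\Delta_{ij}^{\mathcal P})^\top D^2f_0\,\Delta_{ij}^{\mathcal P}\Big].$$
*If in addition $K=2$ and $p=1/2$, then $\tau^*(\mathcal P_k)=\mathrm{EIE}^{(k)}-\mathrm{INT}/2$.*

Under balanced allocation, $\tau^*$ is the trapezoidal rule between the two potential mediator values. The exactness of that rule for quadratics is classical (e.g., Diewert, 1976). The point here is that the posterior carries it out.

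For an example, take $p=1/2$, $N\ge4$ and $f_0=f_1=x^{(1)}x^{(2)}+|v|^2/4$. Let the potential mediators be independent across individuals, types and arms, with positive bounded densities on $[-1,1]$ and a common variance. Give them mean $-2/3$ under control and $1/3$ under treatment. All identification assumptions of Ohnishi and Li (2024) hold, and
$$\mathrm{EIE}^{(1)}=\mathrm{EIE}^{(2)}=\tfrac13+\tfrac14\big(\tfrac19-\tfrac49\big)=\tfrac14,\qquad \mathrm{INT}=1.$$
By Theorems 2 and 4, both reported exit effects approach $-1/4$, and the reported interaction is zero.

The NIE is still recovered in this example. With three mediators it need not be.

**Proposition 2 (Reversal of the NIE).** *Let $K=3$, $N\ge8$, $p=1/2$ and $f_0=f_1=|x|^2$. Let $R=2$, and let the prior have bounded slopes. For every $\varepsilon>0$ there is a design, with mediator density ratio between the arms in $[1/3,3]$, such that $|\mathrm{NIE}+1/8|\le\varepsilon$ while, for all sufficiently small $\sigma$, $|\hat\tau(\mathcal P)-1/8|\le\varepsilon$ in the posterior limit.*

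## 5 Concluding Remarks

The local linear reading of the nDDPM is correct for one mediator. It holds at two mediators for generic saddles because of the nesting, and it fails from three on. Even when it is correct, a tangent plane cannot reproduce a finite cross-world change. Estimating exit and interaction effects calls for product terms in the atoms, or for weights that are re-evaluated at the counterfactual mediators.

Our results concern continuous mediators, a common cluster size and the untruncated stick-breaking prior. The positive results let $I\to\infty$ before $\sigma\to0$, and the logarithmic gain in Theorem 2 suggests that very small noise is needed there. At $K=2$ we have not decided the case of a convex or concave cluster total, nor that of nonquadratic surfaces. Surfaces that are linear in the cluster mean also fall outside Theorems 1 and 2.

## Appendix: Proofs of the Theorems

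Positive constants $c,C$ never depend on $I$, $\sigma$ or the atoms. In A.2 and A.3 they may depend on $\eta$ and $\varepsilon$, and $\sigma$ is taken small.

### A.1 Three lemmas

Let $D_i$ collect all variables of cluster $i$. Let $L(\boldsymbol\theta,D_i)$ be its outcome likelihood given atoms $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$. The marginal prior $\Pi$ of all the atoms depends on the data at most through the baseline covariates. The marginal likelihood is $\mathcal L_I=\int\prod_iL(\boldsymbol\theta_i,D_i)\,d\Pi$. The first lemma applies the numerator–denominator argument of Schwartz (1965) to the atoms.

**Lemma 1.** *Suppose that almost surely $\mathcal L_I\ge V_-^I$ for all large $I$. Suppose also that $\mathbb E[L(\boldsymbol\theta,D_1)e^{h(\boldsymbol\theta,D_1)}\mid\mathbf X_1]\le V_+$ for all $\boldsymbol\theta$. Then $I^{-1}\sum_ih(\boldsymbol\theta_i,D_i)\le1+\log(V_+/V_-)$ in the posterior limit.*

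*Proof.* Let $\mathcal N_I=\int\prod_iLe^h\,d\Pi$, so that $\mathbb E\mathcal N_I\le V_+^I$. By Markov's inequality, the posterior probability of the opposite event is eventually at most $\mathcal N_I(eV_+)^{-I}$. These variables have summable means, so they tend to zero almost surely. ∎

To find $V_+$, we integrate out the errors, whose density is at most a constant times the standard normal density. For $\mathcal E\subseteq\mathcal M$, this gives
$$\mathbb E[L\,1\{\mathbf M_1\in\mathcal E\}\mid A_1=a,\mathbf X_1]\le C\Lambda(\mathcal E),\qquad \Lambda(\mathcal E)=\int_{\mathcal E}\prod_jk_j\big(r_j(z_j(\mathbf m))\big)\,d\mathbf m.\tag{2}$$
Here $r_j$ is $f_a$ minus an affine function with slope $b_j$, and $k_j\le1/\sigma$ is the $\mathrm N(0,s_j^2+\sigma^2)$ density. Individual $j$ is $\eta$-tangent exactly when $|\nabla r_j|\le\eta$. Let $\mathcal E_\eta\subseteq\mathcal M$ be the set where some individual is not $\eta$-tangent. When bounding $\Lambda$, we fix $a$ and drop it.

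**Lemma 2.** *Let $\rho\ge\sigma$. Take a finite list of $N$-tuples $(\ell_1,\dots,\ell_N)$ of affine functions with slopes in the prior support. Suppose that almost surely at least a fraction $\nu$ of the tuples satisfy $\max_j|(f_{A_1}-\ell_j)(Z_{1j})|\le\rho$. Then Lemma 1 applies with $V_-=c\nu\rho^{-N}$, where $c$ does not depend on $\rho$ or the list.*

*Proof.* Let the list have $n$ tuples. The following three conditions hold together with positive prior probability:

- Each of the first $n$ upper-level classes has weight at least $c/n$.
- In each of these classes, the first $N$ atoms have weights at least $1/(2N)$.
- Atom $j$ of class $l$ has $s\in[\rho,2\rho]$, and its mean is within $\rho$ of $\gamma_0^\top X+\ell_j(Z)$ over the bounded range of the regressors, where $\ell_j$ comes from tuple $l$.

For the fully dependent prior, the first condition follows by taking stick variables in $[1/(4n),1/(2n)]$ and kernel locations in the unit ball. Given such mixing measures, the likelihood of cluster $i$ is at least
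$$c\nu\rho^{-N}\exp\Big\{-\tfrac12\sum_j(2+|\epsilon_{ij}|)^2\Big\}.$$
The strong law of large numbers finishes the proof. ∎

A single tuple and a large constant $\rho$ always give $V_-=c$. For a better bound, list the tangent planes of $f_a$ at $z_1(\mathbf m'),\dots,z_N(\mathbf m')$, for both $a$ and for $\mathbf m'$ in a grid of $[-R-2,R+2]^{KN}$. Suppose that $\mathcal H_a$ lies in the unit ball, and that these planes have residuals at most $\sigma/2$ at $\mathbf m\in\mathcal M$ whenever $\mathbf m'-\mathbf m\in\mathcal H_a$. If the grid is fine enough, every cell meeting $\mathbf m+\mathcal H_a$ supplies a tuple with residuals at most $\sigma$. Hence we may take
$$V_-=c\,\sigma^{-N}\min_a\mathrm{vol}(\mathcal H_a).\tag{3}$$

The last lemma is an elementary sublevel-set estimate of van der Corput type (cf. Carbery et al., 1999).

**Lemma 3.** *Let $\nabla f$ be bi-Lipschitz on a bounded box $\mathcal Q\subset\mathbb R^d$. Let $r$ be $f$ minus any affine function, and let $k$ be any probability density.*

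*(i) If $d\ge3$, then $\int_{\mathcal Q}k(r)\le C$ and $\int_{\mathcal Q\cap\{|\nabla r|\le\eta\}}k(r)\le C\eta$ for $\eta\le1$.*

*(ii) If $d=2$ and $k\le1/\sigma$ with $\sigma\le1/2$, then $\int_{\mathcal Q}k(r)\le C\log(1/\sigma)$.*

*Proof.* For $t\le1$, the set $\{t\le|\nabla r|\le2t\}$ has diameter at most $Ct$. Cover it by boundedly many boxes of side at most $ct$, on each of which one partial derivative of $r$ has constant sign and modulus at least $ct$. Integrating first in that coordinate bounds its contribution by $Ct^{d-2}$. Boxes of side $c$ likewise bound the contribution of $\{|\nabla r|\ge1\}$ by $C$. Now sum over dyadic $t$. For (ii), stop at $t=\sqrt\sigma$, since the remaining set has area at most $C\sigma$. ∎

The hypothesis holds on a small box around any point with invertible Hessian.

### A.2 Proof of Theorem 1

By Taylor's theorem, (3) holds with a ball of radius $c\sqrt\sigma$. Thus $V_-=c\sigma^{-N/2}$.

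Choose finite unions $\Omega_a$ of closed rectangles on which $|\partial_x^2f_a|\ge c$ and Lemma 3 applies. Call a cluster *regular* if $Z_{ij}\in\Omega_{A_i}$ for all $j$. Since each $Z_{ij}$ has a density, we can make the probability of an irregular cluster less than $\varepsilon$. Put
$$\Psi_j(v)=\int k_j(r_j(x,v))\,1_\Omega(x,v)\,dx.$$
On each rectangle, $r_j$ is uniformly convex or concave in $x$. For fixed $v$, the part where $|\partial_xr_j|\ge\delta$ therefore contributes at most $C/\delta$, and the rest has length at most $C\delta$. Taking $\delta=\sqrt\sigma$, and also using Lemma 3(ii), we get
$$\|\Psi_j\|_\infty\le C\sigma^{-1/2},\qquad\|\Psi_j\|_1\le C\log(1/\sigma).$$

Now take $\delta=\sigma^{1/4}$. Split the part of $\Psi_1$ coming from $\{|\nabla r_1|>\eta\}$ into $\Psi'$, where $|\partial_xr_1|\ge\delta$, and $\Psi''$, where $|\partial_xr_1|<\delta$. Then $\|\Psi'\|_\infty\le C\sigma^{-1/4}$.

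To bound $\Psi''$, subdivide the rectangles into pieces of small fixed diameter $\varepsilon_0$. On a piece that contributes, $|\partial_xr_1|\le\delta+C\varepsilon_0$, while $\partial_vr_1$ has constant sign and modulus at least $\eta/2$. Two points of the piece with the same value of $w=\partial_xr_1$ satisfy $|x-x'|\le C|v-v'|$. For small $\varepsilon_0$ and $\sigma$, they therefore satisfy
$$|r_1(x,v)-r_1(x',v')|\ge\eta|v-v'|/4.$$
Change variables from $(x,v)$ to $(w,v)$. The integral over $v$ is at most $4/\eta$, and $|w|<\delta$. Hence $\|\Psi''\|_1\le C\sigma^{1/4}$.

In (2), replace the variable $m_N$ by $v=\bar m$ and use $k_N\le1/\sigma$. This gives
$$\Lambda(\text{regular})\le N\sigma^{-1}\int\prod_{j<N}\Psi_j\,dv\le C\sigma^{-N/2}\log(1/\sigma).$$
If individual 1 is not $\eta$-tangent, the corresponding bound is
$$C\sigma^{-1-(N-3)/2}\big(\|\Psi'\|_\infty\|\Psi_2\|_1+\|\Psi''\|_1\|\Psi_2\|_\infty\big)\le C\sigma^{1/4-N/2}\log(1/\sigma).$$
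The other individuals are treated in the same way. For irregular clusters, use $\Lambda(\mathcal M)\le C\sigma^{-N}$. Lemma 1 thus applies with $V_+=C\sigma^{-N/2}\log(1/\sigma)$ and
$$h=\log(1/\sigma)\Big[\tfrac14 1\{\text{regular},\ \mathbf M_i\in\mathcal E_\eta\}-\tfrac N2 1\{\text{irregular}\}\Big].$$
The fraction of irregular clusters is eventually below $\varepsilon$. In the posterior limit, therefore,
$$1-T_I(\eta)\le(2N+1)\varepsilon+\frac{C+4\log\log(1/\sigma)}{\log(1/\sigma)}.$$
Since $\varepsilon$ is arbitrary, the model is local. ∎

### A.3 Proof of Theorem 2

Put $u_j=m_j+W^{-1}B\bar m$, so that $\bar u=\Gamma\bar m$. This linear change of variables is invertible, and
$$r_j=q_j(\mathbf u)+\alpha_j^\top u_j+\beta_j^\top\bar u+\lambda_j,\qquad q_j(\mathbf u)=\tfrac12u_j^\top Wu_j+\tfrac12\bar u^\top S\bar u,$$
with coefficients determined by the atoms. The integral $\Lambda$ is a smoothed singular integral of $N$ quadrics, as in the circle method (Birch, 1962). The number of variables, $2N$, is the critical one.

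**Step 1: the marginal likelihood.** We first find a common zero $\mathbf u^*$ of the $q_j$ whose components are nonzero and span $\mathbb R^2$.

If $W$ is indefinite, take $u_1=-u_2\neq0$ on one null line of $W$. Take $u_3,\dots,u_N$ nonzero on the other null line, with sum zero.

If $W$ is definite, change sign and coordinates so that $W=\mathrm{Id}$. Since
$$2\sum_jq_j=\sum_j|u_j-\bar u|^2+N\bar u^\top(\mathrm{Id}+S)\bar u,$$
the saddle condition gives a vector $w$ with $-w^\top Sw>|w|^2$. Take vectors of length $(-w^\top Sw)^{1/2}$ in pairs at angles $\pm\varphi$ to $w$, with one more along $w$ if $N$ is odd. Choose $\varphi\in(0,\pi)$ so that their mean is $w$. They span the plane and form a common zero.

A relation $\sum_j\xi_j\nabla q_j(\mathbf u^*)=0$ makes $\xi_jWu_j^*$ the same for all $j$, which forces $\xi=0$. So $\mathbf u^*$ is a regular zero, and we may scale it to be small. By the implicit function theorem, a small ball $O$ around it satisfies $\mathrm{vol}(O\cap\{\max_j|q_j|\le t\})\ge ct^N$ for $t\le1$. The dilates $2^{-n}O$ are disjoint. By homogeneity, each dilate with $4^n\sigma\le1$ meets $\{\max_j|q_j|\le\sigma/2\}$ in volume at least $c\sigma^N$. Hence (3) gives $V_-=c\log(1/\sigma)$.

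**Step 2: an integrability bound.** For $\xi\in\mathbb R^N$, write
$$\sum_j\xi_jr_j=\tfrac12\mathbf u^\top H(\xi)\mathbf u+g(\xi)^\top\mathbf u+\lambda^\top\xi,$$
where $H$ and $g$ are linear in $\xi$. Let $e_+=\sum_j\xi_j$, $e_-=\sum_j\xi_j^{-1}$ and $y=e_+e_-$. Then $H=\mathrm{diag}(\xi)\otimes W+N^{-2}e_+\mathbf 1\mathbf 1^\top\otimes S$, and the determinant lemma gives
$$\det H(\xi)=(\det W)^N\Big(\prod_j\xi_j^2\Big)(1-y/\mu_1)(1-y/\mu_2).$$
We claim that
$$\int_{|\omega|=1}|\det H(\omega)|^{-1/2}\,d\omega<\infty.\tag{4}$$

By homogeneity, we may integrate over $\{1/2\le\max_j|\xi_j|\le1\}$ instead. Split this set into boxes with fixed signs and $2^{-n_j-1}\le|\xi_j|\le2^{-n_j}$, where $\min_jn_j=0$. At most $C(n+1)^N$ boxes have $\max_jn_j=n$. Since $\mu_1\ne\mu_2$, the integral over a box is at most $C$ times the average of $\sum_k|y-\mu_k|^{-1/2}$ over that box.

We have $\partial_jy=e_--e_+\xi_j^{-2}$. At a critical point of $y$, either $e_+=0$ or all $|\xi_j|$ are equal. The critical values thus lie in $\{0,1,4,\dots,N^2\}$, which contains neither $\mu_k$. So every average is finite.

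Now let $n\ge2$, say with $n_1=0$ and $n_N=n$, and fix the other coordinates. Consider the map $(\xi_1,2^n\xi_N)\mapsto(e_+,e')$, where $e'=2^{-n}e_-$. It is injective, because $\xi_1+\xi_N\neq0$ and $\xi_1^{-1}+\xi_N^{-1}$ determine $\xi_1\xi_N$. Its Jacobian has modulus $4^{-n}|\xi_N^{-2}-\xi_1^{-2}|\ge3/4$, and its image lies in $[-2N,2N]^2$. Each average is therefore at most
$$C\sum_k\iint_{[-2N,2N]^2}|2^ne_+e'-\mu_k|^{-1/2}\,de_+\,de'\le C2^{-n/2}.$$
Summing over the boxes proves (4).

**Step 3: rigidity.** The critical value of $\sum_j\xi_jr_j$ is the rational function
$$\psi(\xi)=\lambda^\top\xi-\tfrac12g(\xi)^\top H(\xi)^{-1}g(\xi).$$
We claim that if $\psi\equiv0$, then a translation of $\mathbf u$ makes all $\alpha_j,\beta_j,\lambda_j$ zero.

Translations preserve $\psi$, and one of them removes the $\alpha_j$. Put $\beta(\xi)=\sum_j\xi_j\beta_j$. The critical point solves $N\xi_jWu_j+e_+S\bar u+\beta(\xi)=0$ for all $j$. It follows that $\bar u=-e_-(N^2W+yS)^{-1}\beta(\xi)$.

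Since the $\mu_k$ are distinct, there are complex eigenvectors $w_1,w_2$ of $-N^2S^{-1}W$ with $w_k^\top Sw_l=1\{k=l\}$. Thus
$$\psi(\xi)=\lambda^\top\xi-\frac{e_-}2\sum_{k=1}^2\frac{(w_k^\top\beta(\xi))^2}{y-\mu_k}.$$
Suppose $\psi\equiv0$, and clear denominators. At every complex $\xi$ with $y=\mu_k$, we have $e_\pm\ne0$ and hence $w_k^\top\beta(\xi)=0$.

There is such a point of the form $(t,1,\dots,1)$, obtained by solving $(t+N-1)(t^{-1}+N-1)=\mu_k$. Here $t\ne1$ and $t\ne1-N$, because $\mu_k\notin\{N^2,0\}$. The permutations of this point therefore span $\mathbb C^N$. So $w_k^\top\beta\equiv0$ for both $k$. This gives $\beta\equiv0$ and then $\lambda=0$.

**Step 4: the upper bounds.** We show that, uniformly over the atoms,
$$\Lambda(\mathcal M)\le C\log(1/\sigma),\qquad\Lambda(\mathcal E_\eta)=o(\log(1/\sigma)).\tag{5}$$
For $\kappa\in\{1,2\}$, let $\Phi_\kappa=\int_{\mathbb R^{2N}}\prod_jk_j(r_j)\,e^{-\kappa|\mathbf u|^2/2}\,d\mathbf u$. Then $\Lambda(\mathcal M)\le C\Phi_1$. Fourier inversion and Gaussian integration give
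$$\Phi_\kappa=\int_{\mathbb R^N}e^{-\sum_j(s_j^2+\sigma^2)\xi_j^2/2}\,\det(\kappa-\mathrm iH)^{-1/2}\exp\Big\{\mathrm i\lambda^\top\xi-\tfrac12g^\top(\kappa-\mathrm iH)^{-1}g\Big\}\,d\xi .$$
The last factor has modulus at most one.

Write $\xi=t\omega$ with $|\omega|=1$. The region $t\le1$ contributes $O(1)$. Let $\mathcal R_\kappa(\omega)$ be the radial integral over $t\ge1$, divided by $\log(1/\sigma)$. Then
$$|\mathcal R_\kappa(\omega)|\le\frac{|\det H(\omega)|^{-1/2}}{\log(1/\sigma)}\int_1^\infty e^{-\sigma^2t^2/2}\,\frac{dt}t\le C|\det H(\omega)|^{-1/2}.$$
By (4), this proves the first bound in (5). It also justifies dominated convergence in $\omega$.

For the second bound, take any sequence of atoms and noise levels with $\sigma\to0$. It suffices to prove the bound along a subsequence. Fix $\omega$ with $H=H(\omega)$ invertible.

*Case (a): the linear maps $g$ are unbounded.* Pass to a subsequence on which $\|g\|\to\infty$ and $g/\|g\|$ converges. Then $|g(\omega)|\to\infty$ for almost every $\omega$. For $t\ge1$, the real part of the last exponent is
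$$-\tfrac12\kappa t^2g(\omega)^\top(\kappa^2+t^2H^2)^{-1}g(\omega)\le-c|g(\omega)|^2.$$
So $\mathcal R_1\to0$ almost everywhere, and $\Lambda(\mathcal M)=o(\log(1/\sigma))$.

Otherwise we may assume that $g$ converges. Use the expansion $(\kappa-\mathrm itH)^{-1}=\mathrm it^{-1}H^{-1}+\kappa t^{-2}H^{-2}+O(t^{-3})$, and expand the determinant likewise. The resulting error in the radial integrand is $O(t^{-2})$, uniformly along the sequence. Hence
$$\mathcal R_\kappa(\omega)=\frac{c(\omega)\,e^{-\kappa|H^{-1}g(\omega)|^2/2}}{\log(1/\sigma)}\int_1^\infty e^{\mathrm it\psi(\omega)}\,e^{-t^2\sum_j(s_j^2+\sigma^2)\omega_j^2/2}\,\frac{dt}t+o(1),\tag{6}$$
where $c(\omega)\in\mathbb C$ depends only on $H(\omega)$. The amplitude in this integral is decreasing and at most one. By integration by parts, the integral has modulus at most $2/|\psi(\omega)|$.

*Case (b): $\lambda$ is unbounded, or it converges and the limiting $\psi$ is not identically zero.* Along a subsequence, $\liminf|\psi(\omega)|>0$ for almost every $\omega$. Again $\mathcal R_1\to0$, and $\Lambda(\mathcal M)=o(\log(1/\sigma))$.

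*Case (c): $\lambda$ converges and the limiting $\psi$ is identically zero.* By Step 3, after one fixed translation of $\mathbf u$, all $\alpha_j,\beta_j,\lambda_j$ tend to zero. Define $\Phi_\kappa$ in the translated coordinates. Then $g\to0$, so (6) gives $\mathcal R_1-\mathcal R_2\to0$. Moreover, $\mathcal E_\eta$ eventually lies in $\{c\le|\mathbf u|\le C\}$. On that set, the nonnegative function $e^{-|\mathbf u|^2/2}-e^{-|\mathbf u|^2}$ is bounded away from zero. Therefore
$$\Lambda(\mathcal E_\eta)\le C(\Phi_1-\Phi_2)=o(\log(1/\sigma)).$$
This proves (5).

**Step 5: conclusion.** Write the second bound in (5) as $\varepsilon_\sigma\log(1/\sigma)$, with $0<\varepsilon_\sigma\to0$. Apply Lemma 1 with $h=\log(1/\varepsilon_\sigma)\,1\{\mathbf M_i\in\mathcal E_\eta\}$ and $V_+=C\log(1/\sigma)$. By Step 1, $1-T_I(\eta)\le C/\log(1/\varepsilon_\sigma)$ in the posterior limit. ∎

### A.4 Proof of Proposition 1

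For a single atom $\theta$, let $g_\theta(i,j)$ be the likelihood of $Y_{ij}$, multiplied by $1/\eta$ if $\theta$ makes individual $(i,j)$ $\eta$-tangent. The Hessians are invertible, and $Z_{ij}$ has a bounded conditional density. Lemma 3(i) with $d=4$ thus gives $\mathbb E g_\theta(i,j)\le C$.

The superlevel sets of the $g_\theta$ are defined by boundedly many polynomial inequalities of bounded degree. They therefore form a Vapnik–Chervonenkis class. For such a class, the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) implies that, with probability at least $1-I^{-2}$, every member $E$ satisfies $\mathbb P_I(E)\le2\mathbb P(E)+C\log I/I$. Here $\mathbb P_I$ is the empirical law of $I$ independent observations.

Apply this for each $j$ and integrate over the levels. If $s\ge I^{-2/3}$, then $g_\theta\le I^{2/3}/\eta$. So, almost surely for large $I$,
$$\sup_{\theta:\,s\ge I^{-2/3}}\frac1{IN}\sum_{i,j}g_\theta(i,j)\le C.$$
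By the arithmetic–geometric mean inequality, $\prod_{i,j}\int_{s\ge I^{-2/3}}g_\theta(i,j)\,dF(\theta)\le C^{IN}$ for every $F$. The proof of Lemma 2, with a single atom, gives $\mathcal L_I\ge c^I$ eventually. The posterior probability that $T_I(\eta)>t$ and all $s_{ij}\ge I^{-2/3}$ is thus at most $(C\eta^t)^{IN}$. This tends to zero when $t>\log C/\log(1/\eta)$.

Finally, the event that some $s_{ij}<I^{-2/3}$ has prior probability at most $INe^{-cI^{4/3}}$ for large $I$. Its contribution to $\mathcal L_I$ has mean at most $IN(C\sigma^{-N})^Ie^{-cI^{4/3}}$. This remains summable after division by $c^I$, so the posterior probability of the event tends to zero. ∎

### A.5 Proof of Theorem 3

We use the decay of the Fourier transform of a curved hypersurface (Stein, 1993, Chapter VIII, §3). If $\varphi$ is smooth with invertible Hessian on the support of $\chi\in C_c^\infty(\mathbb R^3)$, then
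$$\Big|\int e^{\mathrm i(\xi\varphi(w)-\zeta^\top w)}\chi(w)\,dw\Big|\le C(1+|(\xi,\zeta)|)^{-3/2}.\tag{7}$$
The constant is uniform over compact smooth families of such $\varphi$.

Fix $\mathbf m^0\in\mathcal M$. All $N$ forms $D_x^2f(z_j(\mathbf m^0))$ are nondegenerate on a generic three-dimensional subspace. Rotate coordinates so that $x=(w,x')$, with $w$ in this subspace. Near each $z_j(\mathbf m^0)$, both (7) and Lemma 3 apply in $w$, uniformly in $(x',v)$. By compactness, it suffices to work in such a neighborhood of $\mathbf m^0$.

For fixed $(x_j',v)$, put $\phi_j(w)=\chi_j(w)\,k_j(r_j(w,x_j',v))$, where the cutoff $\chi_j\ge0$ equals one on the neighborhood. Let $b$ be the $w$-part of the slope $b_j$, and let $\langle b\rangle=(1+|b|^2)^{1/2}$. Since $|\hat k_j|\le1$, Fourier inversion and (7) give
$$|\hat\phi_j(\zeta)|\le C\int\big(1+|(\xi,\zeta+\xi b)|\big)^{-3/2}d\xi\le C\langle b\rangle^{-1}\big(1+|\zeta|/\langle b\rangle\big)^{-1/2}.$$
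The second inequality holds because the line $\xi\mapsto(\xi,\zeta+\xi b)$ has speed $\langle b\rangle$ and distance at least $|\zeta|/\langle b\rangle$ from the origin.

Since $N\ge8$, it follows that $\int|\hat\phi_j|^{N-1}\le C\langle b\rangle^{4-N}\le C$. Hölder's inequality then gives $\|\phi_2*\cdots*\phi_N\|_\infty\le C$.

In (2), replace $m_N$ by $v=\bar m$. With $m_1$, $v$ and the $x_j'$ fixed, the integral of $\prod_{j\ge2}k_j(r_j)$ over $w_2,\dots,w_{N-1}$ is bounded by this convolution. Hence, for measurable $E\subseteq\mathcal Z$,
$$\Lambda(\{z_1(\mathbf m)\in E\})\le C\int_Ek_1(r_1(z))\,dz.\tag{8}$$
Applying Lemma 3(i) locally in $w$ yields $\Lambda(\mathcal M)\le C$ and $\Lambda(\{|\nabla r_1|\le\eta\})\le C\eta$. The same holds for every individual. Now apply Lemma 1 with $V_-=c$, $V_+=C$ and
$$h=\log(1/\eta)\,1\{\text{some individual in the cluster is }\eta\text{-tangent}\}.\qquad∎$$

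### A.6 Proof of Theorem 4

Slopes and displacements are bounded, so
$$\Big|\hat\tau(\mathcal S)-\frac1{IN}\sum_{i,j}\nabla f_{A_i}(Z_{ij})^\top\Delta_{ij}^{\mathcal S}\Big|\le C\{\eta+1-T_I(\eta)\}.$$
By randomization and the strong law, the average on the left converges to $\tau^*(\mathcal S)$. This proves (i).

For (ii), let $l=\nabla f_1-\nabla f_0$, which is constant. The value of a coalition is a multilinear polynomial of degree two in the membership indicators. A player's Shapley value is its linear coefficient plus half of each product coefficient that involves it. For a pathway with displacement $\Delta$, this is the expected cluster average of
$$\Big\{\nabla f_0(Z(0))+\tfrac12D^2f_0\,\Delta^{\mathcal P}+\tfrac12l\Big\}^\top\Delta=\tfrac12\big\{\nabla f_0(Z(0))+\nabla f_1(Z(1))\big\}^\top\Delta .$$

For (iii), the weighted gradient in $\tau^*$ equals $\nabla f_0(Z(0))+pD^2f_0\,\Delta^{\mathcal P}$. The exact Taylor expansion of the NIE has $1/2$ in place of $p$, which gives the first formula. When $K=2$, INT is the expected cluster average of $(\Delta^{\mathcal P_1})^\top D^2f_0\,\Delta^{\mathcal P_2}$. This term enters $\mathrm{EIE}^{(k)}$ with coefficient one. For $p=1/2$, it enters $\tau^*(\mathcal P_k)$ with coefficient $1/2$, and all other terms agree. ∎

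### A.7 Proof of Proposition 2

Let $\mathbf e=(1,0,0)^\top$ and $0<t<1$. Take independent variables $J_i(a)\sim\mathrm{Bernoulli}(1/4+a/2)$ and $U_{ij}(a)$, where each $U_{ij}(a)$ is uniform on the half shell
$$\{u:1\le|u|^2\le1+t,\ \mathbf e^\top u\le0\}.$$
Set $M_{ij}(a)=U_{ij}(a)+J_i(a)\mathbf e/2$. The density ratio between the arms lies in $[1/3,3]$, and
$$\mathrm{NIE}=\tfrac12\big(\mathbb E[\mathbf e^\top U]+\tfrac14\big)\longrightarrow-\tfrac18\quad\text{as }t\to0.$$

Write $J=J_i(A_i)$ and $b^*=(J\mathbf e,0)$. The plane $1-J/4+J\mathbf e^\top x$ is within $t$ of $|x|^2$ on the observed half shell. For $\sigma\le t$, Lemma 2 with two tuples gives $V_-=ct^{-N}$. Here and below, constants do not depend on $t$ or $\eta$.

Given $(A_i,J)$, the mediator density is at most $Ct^{-N}$. By A.5, the expected likelihood is thus at most $Ct^{-N}$. On the half shell, write $x=J\mathbf e/2+\sqrt u\,\omega$, with $|\omega|=1$ and $1\le u\le1+t$. Then
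$$r_1=u-(b_1-b^*)^\top(\sqrt u\,\omega,v)+\text{constant}.$$

Suppose $|b_1-b^*|>\eta$. Then the coefficient of $\omega$ or that of $v$ has norm at least $\eta/2$. Integrating $k_1(r_1)$ first in that variable gives at most $C/\eta$. For $\omega$, this uses the fact that a coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniformly distributed. Integration over $u$ adds a factor $t$. By (8), the expected likelihood on the event $\{|b_1-b^*|>\eta\}$ is at most $Ct^{1-N}/\eta$. The same holds for every individual.

For $t<\eta$, apply Lemma 1 with $h=\log(\eta/t)\,1\{\max_j|b_j-b^*|>\eta\}$ and $V_+=Ct^{-N}$. In the posterior limit, all slopes are within $\eta$ of $b^*$, except in a fraction $C/\log(\eta/t)$ of the clusters. By bounded slopes and the strong law, $\hat\tau(\mathcal P)$ is then within $C\eta+C/\log(\eta/t)$ of
$$\mathbb E\big[J_i(A_i)\,\mathbf e^\top\{M_{ij}(1)-M_{ij}(0)\}\big]=\tfrac14\,\mathbb E\big[J_i(1)^2-J_i(0)^2\big]=\tfrac18 .$$
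Choose $\eta$ small, and then $t$ small. ∎
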